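\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\EX}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textsc{LayUp} revisited: A short convergence proof for\\
asynchronous decentralized gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous training lets devices keep computing while their parameters are being overwritten.
The price is that gradients are evaluated away from the consensus and, with layer-wise updates, are also biased.
The existing convergence proof for LayUp tracks these two effects separately, through two lemmas and repeated Cauchy--Schwarz and Young estimates.
We give a proof that needs no intermediate lemma.
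One triangle inequality bounds drift and bias together, and a standard completion of the square turns this bound into the theorem.
The proof uses only the assumptions of the original analysis and gives more.
The required number of iterations falls from $144K_f^2M$ to $K_f^2M$, where $M$ is the number of workers and $K_f$ the smoothness constant.
One of the four terms in the bound disappears, and the other three have smaller constants.
The strongly convex guarantee follows from the same estimates.
\end{abstract}

\section{Introduction}

Large models are trained on many devices, and keeping those devices synchronized is expensive.
LayUp \citep{layup} avoids synchronization by sending each updated layer to a random peer during backpropagation.
Its gradients therefore carry two systematic errors.
A worker's parameters differ from the consensus (\emph{drift}), and its backward pass may see different parameters from its forward pass (\emph{bias}).

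The main theorem of \citet[Theorem~6.2]{layup} states that LayUp still attains the rate $1/\sqrt{TM}$ after $T$ iterations on $M$ workers.
With the constants given in their appendix, it reads
\begin{equation}\label{eq:original}
\frac1T\sum_{t=0}^{T-1}\EX\norm{\nabla f(\bar x_t)}^2
\le \frac{4\Delta}{\sqrt{TM}}+\frac{4K\sigma^2}{\sqrt{TM}}
+\frac{20K^2B^2M}{T}+\frac{60K^3B^2M^{3/2}}{T^{3/2}}
\end{equation}
for the learning rate $\eta=\sqrt{M/T}$ and $T\ge144K_f^2M$.
Here $\bar x_t$ is the consensus, $\Delta$ the initial optimality gap, $\sigma^2$ the variance bound, and $B=B'\tau_{\max}$ the elastic consistency constant for maximum delay $\tau_{\max}$.
The true and stochastic gradients have Lipschitz constants $K_f$ and $K_b$, and $K=\max\{K_f,K_b\}$.

Most of the length of their proof comes from splitting the update into four parts: true gradient, drift, bias and noise.
The parts are then decoupled in both the linear and the quadratic term of the smoothness inequality, which leaves six error terms.
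We split the update only into its conditional mean and its noise.
The size of the mean never has to be estimated, only its distance from the true gradient, and two error terms remain.

This paper makes the following contributions:
\begin{enumerate}
\item We prove \eqref{eq:original} directly from the assumptions, with no bias lemma, no four-part expansion, and no gradient term to absorb at the end;
\item We obtain a smaller bound over a range of learning rates twelve times as wide, and show by example that its constants cannot be lowered;
\item We derive the strongly convex guarantee from the same two error estimates.
\end{enumerate}

\section{Related Work}

We review the sources of the model and then those of the proof technique.

\citet{mania} analyzed asynchronous SGD as a serial method whose gradients are evaluated at perturbed points.
\citet{elastic} introduced elastic consistency, which asks that the perturbation be of the order of the learning rate in mean square.
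GoSGD \citep{gosgd} combined SGD with the push-sum protocol of \citet{kempe}.
\citet{layup} added layer-wise updates and extended the proof of \citet{elastic} to the resulting bias.
Theirs is the only earlier proof of \eqref{eq:original} that we know.
We keep their model, and their idea of comparing the forward and backward parameters through the consensus.

Completing the square around the mean update is a standard device, and it is not ours.
It is used by \citet{lian} for asynchronous SGD.
The closest arguments are those of \citet[Theorem~1]{yu} and \citet[Lemma~2]{ajalloeian}.
The former treats unbiased gradients with equal weights, and in that case our proof reduces to a condensed form of theirs.
The latter treats a bias that is a function of the current iterate and is bounded pointwise.
Neither statement covers LayUp, where the weights are random and the error is bounded only in mean square.
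We claim no new descent inequality.
Our point is that once drift and bias are treated as one error, the LayUp theorem takes no more steps than the unbiased case: the bias adds a single summand to a single line.

\section{Methods}

\textbf{Optimization problem.}
The $M$ workers minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with minimizer $x^*$.
They start from a fixed point $\bar x_0$, and we write $\Delta=f(\bar x_0)-f(x^*)$.

\subsection{Communication strategy}

At iteration $t$, worker $i$ holds parameters $x_t^i$ and a weight $w_t^i$.
It draws a fresh sample, which determines a stochastic gradient map $g_t^i$.
As in the analysis of \citet{layup}, the algorithm is represented by the recursion
\begin{equation}\label{eq:recursion}
\bar x_{t+1}=\bar x_t-\eta\sum_{i=1}^M w_t^i\,g_t^i(x_t^i).
\end{equation}
Communication enters through the weights and through elastic consistency, which keeps each view of the parameters within $\eta B$ of $\bar x_t$ in root mean square.

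We measure how uneven the weights are by a constant $\rho$ with $\EX\sum_i(w_t^i)^2\le\rho/M$.
The original proof bounds the variance of the weighted noise by $\sigma^2/M$, so its setting is $\rho=1$.
Allowing a general $\rho$ takes no extra work.

\subsection{Layer-wise updates}

Layers can be overwritten between the two passes, so the backward pass of worker $i$ may run at another view $y_t^i$.
\citet{layup} write $x^j$ for this view and define the bias through the discrepancy $g_t^i(x_t^i)-g_t^i(y_t^i)$.
We use this definition, but not their lemma bounding the bias.

\section{Theoretical analysis of convergence}

\subsection{Convergence results}

The assumptions are listed in Appendix~\ref{app:assumptions}, and the whole proof of the following theorem is in Appendix~\ref{app:nonconvex}.

\begin{theorem}\label{thm:main}
Let the iterates \eqref{eq:recursion} satisfy Assumptions~\ref{as:bias}--\ref{as:weights}.
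For every $0<\eta\le1/K_f$ and $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\EX\norm{\nabla f(\bar x_t)}^2
\le\frac{2\Delta}{\eta T}+\frac{\rho K_f\eta\sigma^2}{M}+(K_f+2K_b)^2\eta^2B^2 .
\end{equation}
In particular, if $\eta=\sqrt{M/T}$ and $T\ge K_f^2M$, then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\EX\norm{\nabla f(\bar x_t)}^2
\le\frac{2\Delta}{\sqrt{TM}}+\frac{\rho K\sigma^2}{\sqrt{TM}}+\frac{9K^2B^2M}{T}.
\end{equation}
\end{theorem}

For $\rho=1$, and indeed for every $\rho\le4$, each term of \eqref{eq:rate} is at most the corresponding term of \eqref{eq:original}.
The original theorem thus follows with its explicit constants and over its whole range of $T$.
Appendix~\ref{app:further} gives the strongly convex counterpart and shows that the constants in \eqref{eq:main} are sharp.

\section{Discussion}

We gave a short proof of the convergence theorem for LayUp.
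It shows that the factor $144$ in the iteration threshold and the $T^{-3/2}$ term in \eqref{eq:original} come from expanding the squared update, and are not caused by layer-wise updates.

Like the original theorem, ours is a statement about the recursion \eqref{eq:recursion}.
Elastic consistency, the form of the bias and the conditions on the weights are hypotheses in both analyses.
Deriving them from a lock-free implementation is a separate question, which we do not address.

\appendix

\section{Complete Proofs}

The proof of Theorem~\ref{thm:main} uses only Appendices~\ref{app:assumptions}--\ref{app:nonconvex}.

\subsection{Further results}\label{app:further}

Under strong convexity the consensus itself approaches the minimizer.
For $\rho\le2$, the next statement implies Theorem~C.1 of \citet{layup}.

\begin{theorem}\label{thm:convex}
Let the iterates \eqref{eq:recursion} satisfy Assumptions~\ref{as:bias}--\ref{as:convex}.
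If $\eta=2\log(TM)/(cT)$ and $T\ge576K_f^2M/c^2$, then
\[
\EX\norm{\bar x_T-x^*}^2
\le\frac{\norm{\bar x_0-x^*}^2}{TM}
+\frac{4\rho\sigma^2\log(TM)}{c^2TM}
+\frac{144K^2B^2\log^2(TM)}{c^4T^2}.
\]
\end{theorem}

\paragraph{Sharpness.}
Take $f(x)=Lx^2/2$ on $\mathbb R$, $\eta=1/L$ and $w_t^i=1/M$.
Let $x_t^i=\bar x_t+\eta B$, $y_t^i=\bar x_t-\eta B$ and $g_t^i(x)=Lx+2B+\xi_t^i$, where the $\xi_t^i$ are independent and uniform on $\{-\sigma,\sigma\}$.
Assumptions~\ref{as:bias}--\ref{as:weights} hold with $K_f=K_b=L$ and $\rho=1$.
We have $f'(\bar x_0)^2=2\Delta/\eta$ and $f'(\bar x_{t+1})=-3B-\frac1M\sum_i\xi_t^i$.
The left side of \eqref{eq:main} therefore equals
\[
\frac{2\Delta}{\eta T}+\Bigl(1-\frac1T\Bigr)\Bigl(\frac{\sigma^2}{M}+9B^2\Bigr),
\]
and the right side is the same expression without the factor $1-1/T$.
So no term of \eqref{eq:main} can be multiplied by an absolute constant smaller than one under these assumptions.

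\subsection{Assumptions on gradients and objective function}\label{app:assumptions}

Let $\EX_t$ denote expectation given the history before the samples of iteration $t$ are drawn.
This history includes $\bar x_t$ and all $x_t^i$ and $w_t^i$.
The following conditions hold for all $t$ and $i$.

\begin{enumerate}
\item\label{as:bias}
\textbf{Biased stochastic gradients.}
We have $\EX_t\,g_t^i(x_t^i)=\nabla f(x_t^i)+b_t^i$, where the bias comes from the mismatch between the two passes:
\[
\EX\norm{b_t^i}^2\le\EX\norm{g_t^i(x_t^i)-g_t^i(y_t^i)}^2 .
\]

\item\label{as:variance}
\textbf{Bounded variance.}
Given the history, the noises $n_t^i=g_t^i(x_t^i)-\nabla f(x_t^i)-b_t^i$ are independent across workers, and $\EX_t\norm{n_t^i}^2\le\sigma^2$.

\item\label{as:smooth}
\textbf{Smoothness.}
The map $\nabla f$ is $K_f$-Lipschitz, and $g_t^i$ is $K_b$-Lipschitz.

\item\label{as:elastic}
\textbf{Elastic consistency.}
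Each view $z\in\{x_t^i,y_t^i\}$ satisfies $\EX\norm{z-\bar x_t}^2\le\eta^2B^2$.

\item\label{as:weights}
\textbf{Weights.}
The weights are nonnegative and sum to one, and $\EX\sum_i(w_t^i)^2\le\rho/M$.
Each $w_t^i$ has conditional mean $1/M$ given $\bar x_t$ and all $x_t^j$ and $b_t^j$.

\item\label{as:convex}
\textbf{Strong convexity} (for Theorem~\ref{thm:convex} only).
There is $c>0$ such that $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge c\norm{x-y}^2$ for all $x,y$.
\end{enumerate}

All of these are used by \citet{layup}, although some appear in their proofs rather than in their list of assumptions.
The display in Assumption~\ref{as:bias}, with equality, is their definition of the bias (Appendix~C.4 there).
Their Appendix~C.5 conditions on the consensus and the views, treats the biases as fixed, and replaces each weight by its mean $1/M$.
It also uses independent noises and $\rho=1$ to reach the variance $\sigma^2/M$.
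A condition on the means alone would not give that variance, since all the weight could sit on one random worker.

\subsection{Useful inequalities}

For a random vector $Z$, write $\norm{Z}_{L^2}=(\EX\norm{Z}^2)^{1/2}$.
We use the triangle inequality for this norm, the convexity of $\norm{\cdot}^2$, and the smoothness inequality
\begin{equation}\label{eq:smooth}
f(x-\eta v)\le f(x)-\eta\ip{\nabla f(x)}{v}+\tfrac12K_f\eta^2\norm{v}^2,
\end{equation}
which follows by integrating $\nabla f$ along the segment from $x$ to $x-\eta v$.

\subsection{Convergence in non-convex case}\label{app:nonconvex}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$ and omit it from the workers' variables.
Write $\bar x_{t+1}=\bar x_t-\eta(m+n)$ and $a=\nabla f(\bar x_t)$, where
\[
m=\sum_i w^i\bigl(\nabla f(x^i)+b^i\bigr),\qquad n=\sum_i w^in^i .
\]
The history determines $a$ and $m$.
Given the history, the $n^i$ are centered and independent, so $\EX_t\,n=0$ and
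\begin{equation}\label{eq:noise}
\EX\norm{n}^2\le\sigma^2\,\EX\sum_i(w^i)^2\le\frac{\rho\sigma^2}{M}.
\end{equation}

Let $e^i=\nabla f(x^i)+b^i-a$ be the combined drift and bias of worker $i$.
By Assumptions~\ref{as:bias}, \ref{as:smooth} and~\ref{as:elastic} and the triangle inequality,
\[
\norm{e^i}_{L^2}\le K_f\norm{x^i-\bar x_t}_{L^2}+K_b\norm{x^i-y^i}_{L^2}
\le(K_f+2K_b)\eta B=:\varepsilon .
\]
Since $m-a=\sum_iw^ie^i$, convexity and Assumption~\ref{as:weights} give
\begin{equation}\label{eq:mean}
\EX\norm{m-a}^2\le\EX\sum_iw^i\norm{e^i}^2=\frac1M\sum_i\EX\norm{e^i}^2\le\varepsilon^2 .
\end{equation}
(By induction, \eqref{eq:noise} and \eqref{eq:mean} make every $\bar x_t$ square integrable, so the expectations below are finite.)

Apply \eqref{eq:smooth} with $v=m+n$ and take expectations.
The terms linear in $n$ vanish, and $K_f\eta\le1$, so
\begin{align*}
\frac2\eta\,\EX\bigl[f(\bar x_t)-f(\bar x_{t+1})\bigr]
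&\ge\EX\bigl[2\ip{a}{m}-\norm{m}^2\bigr]-K_f\eta\,\EX\norm{n}^2\\
&=\EX\norm{a}^2-\EX\norm{m-a}^2-K_f\eta\,\EX\norm{n}^2\\
&\ge\EX\norm{\nabla f(\bar x_t)}^2-\varepsilon^2-\frac{\rho K_f\eta\sigma^2}{M}.
\end{align*}
Averaged over $t=0,\dots,T-1$, the left side telescopes to at most $2\Delta/(\eta T)$.
This is \eqref{eq:main}.
If $T\ge K_f^2M$, then $\eta=\sqrt{M/T}\le1/K_f$, and substituting it with $K_f+2K_b\le3K$ gives \eqref{eq:rate}.
\end{proof}

\subsection{Convergence in strongly convex case}

Here we need one textbook fact \citep[Theorem~2.1.5]{nesterov}: a convex function with $K_f$-Lipschitz gradient satisfies
\[
\norm{\nabla f(x)-\nabla f(y)}^2\le K_f\ip{\nabla f(x)-\nabla f(y)}{x-y}\qquad\text{for all }x,y.
\]

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Since $c\le K_f$, we have $M\le T$.
Hence $\log(TM)\le2\sqrt T$ and $K_f\eta\le4K_f/(c\sqrt T)\le1$.
Keep $a$, $m$ and $n$ as above, and put $r_t=\bar x_t-x^*$ and $\theta=\eta c/2\in(0,\tfrac12]$.
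The fact with $y=x^*$ gives $\eta\norm{a}^2\le\ip{a}{r_t}$, so
\[
\norm{r_t-\eta a}^2\le\norm{r_t}^2-\eta\ip{a}{r_t}
\le(1-2\theta)\norm{r_t}^2\le(1-\theta)^2\norm{r_t}^2 .
\]
Therefore $\norm{r_t-\eta m}\le(1-\theta)\norm{r_t}+\theta\cdot\frac2c\norm{m-a}$.
Square this convex combination and use \eqref{eq:noise}, \eqref{eq:mean} and $\varepsilon\le3K\eta B$:
\[
\EX\norm{r_{t+1}}^2=\EX\norm{r_t-\eta m}^2+\eta^2\,\EX\norm{n}^2
\le(1-\theta)\,\EX\norm{r_t}^2+\theta C,
\qquad
C=\frac{36K^2\eta^2B^2}{c^2}+\frac{2\rho\eta\sigma^2}{cM}.
\]
By induction, $\EX\norm{r_T}^2\le e^{-\theta T}\norm{r_0}^2+C$.
Substituting $\eta$, for which $\theta T=\log(TM)$, completes the proof.
\end{proof}

\end{document}
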